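# Restricted 2-matching with a variable length bound

Claude

*Autonomous unpublished manuscript*

**Abstract** A restricted perfect 2-matching covers the nodes of a graph by disjoint doubled edges and allowed odd cycles. Pap showed that a cheapest one can be found in polynomial time if the allowed odd cycles are those longer than a constant $k$, or those of length at most $k$. In both cases the exponent grows with $k$. We ask whether this is necessary, and show that the two cases differ. If the short odd cycles are forbidden and the costs are polynomially bounded integers, then randomized time $2^k$ times a polynomial suffices, and the problem is in RNC for $k=O(\log n)$. If only the short odd cycles are allowed, then even feasibility is W[1]-hard. The parallel algorithm rests on a reduction that holds for every collection of allowed cycles. For integer costs of absolute value at most $W$, the optimum is determined by $O(\log(nW))$ rounds of ordinary weighted matching problems and of queries for a best solution with a single odd cycle. The reduction scales a penalty charged for each cycle.

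**Keywords** 2-matching · Scaling · Parallel algorithm · Parameterized complexity · TSP

**Mathematics Subject Classification** 05C70 · 90C27 · 68W10 · 68Q27

## 1 Introduction

Cornuéjols and Pulleyblank [7] introduced a hierarchy of relaxations of the travelling salesman problem. Level $k$ consists of the perfect 2-matchings with no odd cycle of length at most $k$. They solved the unweighted problem on every fixed level, and Pap [18] solved the weighted one. Both algorithms enumerate paths with about $k$ edges, so level $k$ takes time $n^{O(k)}$. Yet for odd $n$ the top level is the travelling salesman problem, which dynamic programming solves in time $2^n n^{O(1)}$. This raises the question whether $k$ has to appear in the exponent of $n$ at all. The question applies equally to Pap's other case, in which only the short odd cycles are allowed.

We show that, for polynomially bounded costs and with randomization, $k$ can be removed from the exponent in the first case. Under standard complexity assumptions it cannot be removed in the second. Moreover, the first $O(\log n)$ levels of the hierarchy can then be solved in polylogarithmic parallel time. For this we replace the long sequence of dual changes in [18] by a logarithmic number of rounds of ordinary matching.

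Earlier work is collected in Sects. 1.2 and 1.3, and the results are stated in Sect. 1.4.

### 1.1 Notation

Let $G=(V,E)$ be a graph with $n\ge2$ nodes, possibly with parallel edges but without loops. (An allowed loop may be replaced by a triangle through two new nodes.) The costs $c\in\mathbb Z^E$ satisfy $|c(e)|\le W$, where $W$ is a positive integer. We write $E[U]$ and $G[U]$ for the edge set and the subgraph induced by $U\subseteq V$. For a vector $x$ and a set $F$ of its coordinates, $x(F)$ is the sum of the entries in $F$.

Let $\mathcal H$ be a collection of odd cycles. An *$\mathcal H$-matching* is a node-disjoint collection of single edges and members of $\mathcal H$. We identify it with the vector $x$ that is 2 on the single edges, 1 on the cycles and 0 elsewhere, so its cost is $cx$. It covers the node set $V(x)$, *exposes* the other nodes, and has $\operatorname{cyc}(x)$ cycles. It is *perfect* if $V(x)=V$.

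A *matching* is an $\mathcal H$-matching without cycles. Thus **the edges of a matching always count twice** in its cost or weight. For $h\in\mathbb R^E$, let $\nu(h)$ be the largest weight $hM$ of a matching $M$. The matchings attaining it are called *maximum* for $h$. A graph is *factor-critical* if it has a perfect matching after the removal of any one node.

For $U\subseteq V$ put

$$\mu(U):=\min\{cx: x\text{ is a perfect matching of }G[U]\},$$

$$\gamma(U):=\min\{cx: x\text{ is a perfect }\mathcal H\text{-matching of }G[U],\ \operatorname{cyc}(x)=1\},$$

where $\min\emptyset=\infty$.

### 1.2 Known sequential results

We use the duality theory of matchings in the following form; see also [20].

**Theorem 1** (Edmonds [9]) *For every $h\in\mathbb R^E$ there are a vector $q\in\mathbb R_+^V$, a laminar family $\mathcal B$ of odd node sets and numbers $z_B>0$ $(B\in\mathcal B)$ such that*

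$$h(uv)\le q_u+q_v+\sum_{B\in\mathcal B:\ u,v\in B}z_B\qquad(uv\in E)$$

*and the following holds. Every maximum matching uses only edges for which this is an equality, covers all nodes with $q_v>0$, and has $(|B|-1)/2$ edges inside each $B\in\mathcal B$.*

For the unweighted theory of $\mathcal H$-matchings see [5,7]. The weighted triangle-free problem was solved in [6], and Artamonov and Babenko [2] gave a scaling algorithm for it. The simplex matching algorithm of Anshelevich and Karagiozova [1] covers collections of allowed triangles. The variant in which edges cannot be doubled is a different problem, whose weighted triangle-free case was recently solved by Mömke [16]. The result closest to ours is the following.

**Theorem 2** (Pap [18]) *Let $k$ be fixed. If $\mathcal H$ contains every odd cycle longer than $k$, or if $\mathcal H$ can be listed in polynomial time, then a cheapest perfect $\mathcal H$-matching can be found in strongly polynomial time.*

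Pap's algorithm makes up to $|V|^2|E|^2$ dual changes, one after another. A key ingredient is that certain inequalities only have to be tested on solutions with one cycle. We rely on this fact too.

A laminar family $\mathcal L$ of edge sets is *nice* if the graphs $(V(F),F)$ for $F\in\mathcal L$ are factor-critical, their node sets form a laminar family, and every node of $G$ is exposed by some matching that has $(|V(F)|-1)/2$ edges in each $F\in\mathcal L$. Applying [18, Lemma 9] from the minimal members outwards gives the following statement.

**Theorem 3** (Pap [18]) *Let $\mathcal L$ be nice, with multiplicities $m(F)>0$. Suppose that for every $F\in\mathcal L$ and every perfect $\mathcal H$-matching $x$ of $(V(F),F)$ with exactly one cycle,*

$$\sum_{F'\in\mathcal L:\ F'\subseteq F}m(F')\bigl(x(F')-|V(F')|+1\bigr)\le0. \tag{1}$$

*Then $\sum_{F\in\mathcal L}m(F)\bigl(x(F)-|V(F)|+1\bigr)\le0$ for every $\mathcal H$-matching $x$ of $G$.*

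### 1.3 Known parallel and parameterized results

**Theorem 4** (Mulmuley, Vazirani and Vazirani [17]) *For integer weights given in unary, the maximum weight of a matching and the minimum cost of a perfect matching can be computed in RNC.*

Svensson and Tarnawski [21] placed these problems in quasi-NC. Gabow [12] and Cygan, Gabow and Sankowski [8] related dual solutions to the optimum values of node-deleted subgraphs, and in [8] the blossoms are recovered as components of threshold graphs. Sankowski [19] used this in parallel algorithms. Lemmas 1 and 2 below are versions of these ideas.

Eiben, Koana and Wahlström [10], building on [4,22], showed how to sieve a determinant in characteristic two for terms in which many variables have odd degree. Lemma 8 is an application of their method. The same authors found that related problems over linear delta-matroids can be W[1]-hard in the size of the solution [11]. Our lower bound uses a theorem of Marx [15], stated in Sect. 6.

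We know of no earlier parallel algorithm for weighted restricted 2-matching. Nor do we know of a fixed-parameter algorithm for the hierarchy of [7], even without costs.

### 1.4 Summary of the results and methods

The first result concerns forbidden short cycles. Exceptions are permitted if they are listed in the input.

**Theorem 5** *Suppose we are given $G$, integer costs of absolute value at most $W$, an integer $k\ge2$ and a possibly empty list of odd cycles. Let $\ell$ be the total size of the graph and the list. Let $\mathcal H$ consist of the listed cycles and all odd cycles longer than $k$. Then a randomized algorithm finds a cheapest perfect $\mathcal H$-matching, or reports that there is none, with*

$$2^k(\ell W)^{O(1)}\ \text{operations}\qquad\text{in parallel time}\qquad k\log^{O(1)}(\ell W).$$

*Its error probability is at most $1/3$. If $\mathcal H$ consists of the listed cycles alone, the same holds without the factors $2^k$ and $k$.*

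For polynomially bounded costs, level $k=O(\log n)$ of the hierarchy is therefore in RNC. So are both cases of Theorem 2, once the list is given; the pentagon-free problem is an example. The factor $2^k$ cannot be replaced by $2^{o(k)}$ under the randomized Exponential Time Hypothesis (ETH) [13]. Indeed, for odd $n$ and $k=n-1$ the solutions are exactly the Hamiltonian cycles.

The second result shows that allowed short cycles behave differently, even if all sufficiently long cycles are allowed as well.

**Theorem 6** *Deciding whether a simple graph has a perfect $\mathcal H$-matching is W[1]-hard with parameter $k$ in each of the following cases:*

1. *$\mathcal H$ consists of the odd cycles of length at most $k$;*
2. *$\mathcal H$ consists of the odd cycles of length at most $k$ or more than $4k^2$.*

*Under ETH, neither problem can be solved in time $f(k)n^{o(k/\log k)}$ for a computable function $f$.*

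Most of the paper is devoted to the reduction behind Theorem 5. It needs no assumption on $\mathcal H$.

**Theorem 7** *For every collection $\mathcal H$ of odd cycles and integer costs of absolute value at most $W$, the minimum cost of a perfect $\mathcal H$-matching can be computed deterministically in $O(\log(nW))$ rounds. Each round asks, in two parallel batches, for*

1. *the values $\gamma(K)$ for the classes $K$ of one partition of $V$ into odd sets, and*
2. *the optimum values of $O(n)$ ordinary matching problems on induced subgraphs of $G$, with integer weights of absolute value $(nW)^{O(1)}$.*

*The rest of the computation in a round is in NC.*

To prove this we charge a penalty $\lambda$ for each cycle, and multiply $\lambda$ by $6/7$ in every round. When $\lambda$ is large, the problem is essentially ordinary matching. In general, a cycle is worth its penalty only inside a blossom that lies at depth about $\lambda$ in the dual solution. We show that such deep blossoms survive any change of the node variables that is small compared with $\lambda$. So for the duration of one round, all cycles can be replaced by prices for exposing nodes.

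Our bounds depend on $W$, so they do not supersede the strong polynomiality in Theorem 2. We leave open whether the hierarchy has a fixed-parameter algorithm that is deterministic, or that handles costs given in binary.

## 2 Critical potentials

This section introduces the dual objects and states what one round achieves.

For $h\in\mathbb R^E$ and a real number $t$, let $E_t:=\{e:h(e)>t\}$. The node sets of the components of $(V,E_t)$ are the *$t$-clusters* of $h$, and $\kappa(t)$ is their number. A *cluster* is a $t$-cluster for some $t\ge0$. Any two clusters are nested or disjoint.

**Definition 1** The vector $h$ is *critical* if every node is exposed by some maximum matching. A matching $M$ *fits* $h$ if it has no edge of negative weight and, for every $t\ge0$, the edges of $M\cap E_t$ cover all nodes but one of each $t$-cluster.

**Lemma 1** *If a matching fits $h$, then it is maximum, all clusters are odd, and*

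$$\nu(h)=\int_0^\infty(n-\kappa(t))\,dt. \tag{2}$$

*If $h$ is critical, then every maximum matching fits $h$.*

*Proof* Suppose $M$ fits $h$. Then the clusters are odd, so every matching $x$ satisfies

$$hx\le\int_0^\infty x(E_t)\,dt\le\int_0^\infty(n-\kappa(t))\,dt=hM.$$

Now let $h$ be critical, and apply Theorem 1. Criticality forces $q=0$. Define the depth of $B\in\mathcal B$ as $\sum_{B'\supseteq B}z_{B'}$. Fix $t\ge0$, and let $K$ be a maximal member of depth more than $t$. Every maximum matching has $(|K|-1)/2$ edges inside $K$, and they belong to $E_t$. Since any node of $K$ can be exposed, the graph $(K,E_t\cap E[K])$ is factor-critical and hence connected. Conversely, each edge of $E_t$ lies inside such a member. So these members and the remaining single nodes are the $t$-clusters. Finally, the edges of a maximum matching are tight, and so have non-negative weight. □

A *potential* is a vector $y\in\mathbb R^V$. It defines the weights

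$$h_y(uv):=\tfrac12(y_u+y_v)-c(uv),\qquad\text{so that}\qquad h_yx=y(V(x))-cx \tag{3}$$

for every $\mathcal H$-matching $x$. We call $y$ critical if $h_y$ is, and likewise speak of the clusters and the maximum matchings of $y$.

Let $y$ be critical, let $K$ be a cluster, and let $M$ be a maximum matching that exposes $v\in K$. By Lemma 1, $M$ contains a perfect matching of $G[K-v]$. In particular, *no edge of $M$ leaves $K$*. The part of $M$ inside $K$ is therefore a maximum matching of $G[K]$, and its cost is $\mu(K-v)$. It follows that $y|_K$ is critical in $G[K]$, and that $y(K-v)-\mu(K-v)$ does not depend on $v$. This justifies the next definition.

**Definition 2** The *excess* of a cluster $K$ of a critical potential $y$ is

$$\operatorname{ex}_y(K):=y_v+\mu(K-v)-\gamma(K)\qquad(v\in K). \tag{4}$$

The excess is the weight gained when the part of $M$ inside $K$ is replaced by a solution attaining $\gamma(K)$. It is $-\infty$ if there is no such solution, for instance if $|K|=1$.

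It is convenient to let any node stay exposed at the prohibitive price $\Lambda:=2nW+1$.

**Definition 3** Let $\lambda>0$. A potential $y$ is *$\lambda$-optimal* if

(a) $y$ is critical and $y_v\le\Lambda$ for all $v$;

(b) every cluster has excess at most $\lambda$;

(c) there is a maximum matching such that each exposed node $v$ has $y_v=\Lambda$ or lies in a cluster of excess $\lambda$.

The next notion does not involve $\mathcal H$. It describes dual optimality for the ordinary matching problem in which exposing $v$ costs $p_v$.

**Definition 4** A *dual solution for* $p\in\mathbb R^V$ is a critical potential $y\le p$ that has a maximum matching exposing only nodes with $y_v=p_v$.

**Lemma 2** *Every $p$ has a dual solution $y$ with $p_v-y_v\le2\|h_p\|_\infty$ for all $v$. If $p\in\frac1D\mathbb Z^V$ for a positive integer $D$, then such a solution in $\frac1{2D}\mathbb Z^V$ can be computed in NC, given the maximum $h_p$-weight of a matching in $G$ and in each graph $G-v$.*

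The proof is postponed to Sect. 7. We can now state the scaling step.

**Theorem 8** *Let $y$ be $7\varepsilon$-optimal, and let $K_v$ denote its $4\varepsilon$-cluster containing $v$. Put*

$$p_v:=\min\{\Lambda,\ \ y_v+2\varepsilon,\ \ y_v+6\varepsilon-\operatorname{ex}_y(K_v)\}. \tag{5}$$

*Then every dual solution for $p$ is $6\varepsilon$-optimal.*

## 3 Excesses and exchanges

The first three lemmas of this section deal with a single potential, and the last two compare two potentials. Lemma 7 is the reason why deep clusters survive a round.

**Lemma 3** *If $K'\subseteq K$ are clusters of a critical potential $y$, then $\operatorname{ex}_y(K')\le\operatorname{ex}_y(K)$.*

*Proof* A maximum matching exposing $v\in K'$ contains a perfect matching of $G[K-K']$ of cost $\mu(K-v)-\mu(K'-v)$. Hence $\gamma(K)\le\gamma(K')+\mu(K-v)-\mu(K'-v)$. □

**Lemma 4** *Let $y$ be critical and $\lambda\ge0$. If every $\lambda$-cluster has excess at most $\lambda$, then*

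$$h_yx\le\nu(h_y)+\lambda\operatorname{cyc}(x) \tag{6}$$

*for every $\mathcal H$-matching $x$, and every cluster has excess at most $\lambda$.*

*Proof* Let $\mathcal L$ consist of the non-empty sets $E_t\cap E[K]$, where $t\ge\lambda$ and $K$ is a $t$-cluster. The values $t\ge\lambda$ that give a particular set $F$ form an interval $[t_F,\,t_F+m(F))$, and this defines $m(F)>0$. By Lemma 1 and criticality, $\mathcal L$ is nice.

We check (1) for $F\in\mathcal L$, with $K=V(F)$. The members of $\mathcal L$ contained in $F$ are those that arise inside $K$ at levels $t\ge t_F$. Those among them that contain a given edge $e\in F$ have total multiplicity $h_y(e)-t_F$.

Let $N$ be the part inside $K$ of a maximum matching exposing some $v\in K$. Its edges belong to $F$, and $N(F')=|V(F')|-1$ for all members $F'\subseteq F$. If $x$ is a perfect $\mathcal H$-matching of $(K,F)$ with one cycle, then the left-hand side of (1) equals

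$$\sum_{e\in F}(h_y(e)-t_F)(x_e-N_e)=y_v+\mu(K-v)-cx-t_F\le\operatorname{ex}_y(K)-\lambda.$$

This is at most zero by Lemma 3, because $K$ lies in a $\lambda$-cluster. So Theorem 3 gives, for every $\mathcal H$-matching $x$,

$$\int_\lambda^\infty x(E_t)\,dt\le\int_\lambda^\infty(n-\kappa(t))\,dt. \tag{7}$$

An odd set $K$ satisfies $x(E[K])\le|K|$, and equality requires a cycle of $x$ inside $K$. Thus $x(E_t)\le n-\kappa(t)+\operatorname{cyc}(x)$ for all $t\ge0$. Integrating this over $[0,\lambda]$, adding (7) and using (2), we obtain (6).

Finally, a cluster $K$ of finite excess yields an $\mathcal H$-matching with one cycle and weight $\nu(h_y)+\operatorname{ex}_y(K)$. By (6), its excess is at most $\lambda$. □

**Lemma 5** *Let $y$ be critical, let $K$ be a $0$-cluster, and let $0\le\theta<\lambda$. If $K$ contains a cluster of excess $\lambda$, then it contains a $\theta$-cluster of excess at least $\lambda$.*

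*Proof* Let $\lambda^*$ be the largest of $\theta$ and the excesses of the $\theta$-clusters in $K$. By Lemma 3, the $\lambda^*$-clusters in $K$ have excess at most $\lambda^*$. By Lemma 4 applied to $G[K]$, so do all clusters in $K$. Hence $\lambda^*\ge\lambda>\theta$. □

**Lemma 6** *Let $M$ and $M'$ be maximum matchings of potentials $y$ and $y'$, and put $d:=y'-y$. Let $P$ be a path component of $M\triangle M'$ with ends $u,v$. For an end $w$, put $\sigma_w:=1$ if $M'$ covers $w$, and $\sigma_w:=-1$ if $M$ covers $w$. Then*

$$\sigma_ud_u+\sigma_vd_v\ \ge\ \nu(h_y)-h_y\cdot(M\triangle P)\ \ge\ 0. \tag{8}$$

*Proof* As vectors, $M\triangle P=M+z$ and $M'\triangle P=M'-z$ for the same $z$. By (3), the left-hand side of (8) is $h_{y'}z-h_yz$. Here $h_{y'}z\ge0$ because $M'$ is maximum, and $-h_yz$ is the middle term of (8). □

**Lemma 7** *Let $y$ and $y'$ be critical, and suppose $d:=y'-y$ satisfies $\|d\|_\infty\le\delta$. If an edge $uv$ has $h_y(uv)>\delta$ or $h_{y'}(uv)>\delta$, then $d_u=d_v$.*

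*Proof* By symmetry assume $h_y(uv)>\delta$. Take a maximum matching $M$ of $y$ exposing $u$, and a maximum matching $M'$ of $y'$ exposing $v$. The matching $M$ covers $v$, since otherwise $uv$ could be added to it. So $v$ is an end of a path component $P$ of $M\triangle M'$, with $\sigma_v=-1$.

Suppose the other end is not $u$. Then $u$ is not on $P$, and $M\triangle P$ exposes both $u$ and $v$. Adding $uv$ to it shows that the middle term of (8) is at least $2h_y(uv)>2\delta$. But the two ends of $P$ contribute at most $2\delta$ to the left-hand side, a contradiction.

So the other end is $u$, and (8) gives $d_u\ge d_v$. Interchanging $u$ and $v$ gives the reverse inequality. □

## 4 The scaling step

In this section we prove Theorem 8. We show that the potential moves only a little, deduce that its deep clusters are merely shifted, and then verify Definition 3.

Let $y'$ be a dual solution for the vector $p$ in (5), let $M'$ be a matching as in Definition 4, and put $d:=y'-y$. Since $y\le\Lambda$ and all excesses of $y$ are at most $7\varepsilon$, we have $-\varepsilon\le p_v-y_v\le2\varepsilon$. Hence

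$$d_v\le2\varepsilon\ \text{ for all }v,\qquad d_v\ge-\varepsilon\ \text{ if }M'\text{ exposes }v. \tag{9}$$

**Proposition 1** $\|d\|_\infty\le2\varepsilon$.

*Proof* By (9), it remains to bound $d_v$ from below when $M'$ covers $v$. Take a maximum matching $N$ of $y$ exposing $v$, and let $u$ be the other end of the path of $N\triangle M'$ that starts at $v$. Lemma 6 gives $d_v\ge-\sigma_ud_u$. If $\sigma_u=1$, this is at least $-2\varepsilon$. If $\sigma_u=-1$, then $M'$ exposes $u$, and it is at least $-\varepsilon$. □

The next proposition says that the artificial price $y_v+2\varepsilon$ is never paid.

**Proposition 2** *If $M'$ exposes $v$, then $y'_v=\Lambda$ or $d_v=6\varepsilon-\operatorname{ex}_y(K_v)$.*

*Proof* Start from a maximum matching of $y$ as in Definition 3(c). Consider an exposed node $w$ with $y_w<\Lambda$, and its $0$-cluster $K$. By Lemma 5, $K$ contains a $4\varepsilon$-cluster of excess $7\varepsilon$. No edge of the matching leaves $K$, so we can replace its part inside $K$ by a maximum matching of $G[K]$ whose only exposed node is in that cluster.

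Doing this for each such $w$ gives a maximum matching $M$ of $y$. Every node $u$ exposed by $M$ has $y_u=\Lambda$ or $\operatorname{ex}_y(K_u)=7\varepsilon$. In both cases $p_u\le y_u$, and so $d_u\le0$.

Now let $M'$ expose $v$. We claim that $d_v\le\varepsilon$. This is clear if $M$ exposes $v$ too. Otherwise let $u$ be the other end of the path of $M\triangle M'$ that starts at $v$. Lemma 6 gives $d_v\le\sigma_ud_u$. If $\sigma_u=1$, then $M$ exposes $u$, and $d_v\le0$. If $\sigma_u=-1$, then $M'$ exposes $u$, and $d_v\le\varepsilon$ by (9).

Since $y'_v=p_v$, the claim shows that the minimum in (5) is not attained by the middle term. □

**Proposition 3** *On each $4\varepsilon$-cluster $K$ of $y$, the vector $d$ has a constant value $d_K$. Moreover, $K$ is a cluster of $y'$, and $\operatorname{ex}_{y'}(K)=\operatorname{ex}_y(K)+d_K$.*

*Proof* By Proposition 1 we may use Lemma 7 with $\delta=2\varepsilon$. This shows that $d$ is constant on $K$. Put $t:=4\varepsilon+d_K\ge2\varepsilon$. Then $K$ is connected by edges with $h_{y'}>t$.

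Suppose an edge $e$ leaving $K$ has $h_{y'}(e)>t$. By Lemma 7, $d$ equals $d_K$ at both of its ends. Then $h_y(e)=h_{y'}(e)-d_K>4\varepsilon$, which is impossible. Thus $K$ is a $t$-cluster of $y'$. The formula for the excess follows from (4). □

*Proof of Theorem 8* Condition (a) holds because $y'$ is critical and $y'\le p$.

By Proposition 3 and (5), every $4\varepsilon$-cluster $K$ of $y$ has $\operatorname{ex}_{y'}(K)\le6\varepsilon$. By Proposition 1, an edge with $h_{y'}>6\varepsilon$ has $h_y>4\varepsilon$. So each $6\varepsilon$-cluster of $y'$ lies in such a set $K$, and has excess at most $6\varepsilon$ by Lemma 3. Lemma 4 now gives (b).

By Propositions 2 and 3, each node $v$ exposed by $M'$ has $y'_v=\Lambda$ or $\operatorname{ex}_{y'}(K_v)=6\varepsilon$. This is (c). □

## 5 The number of rounds

We first show that a $\lambda$-optimal potential solves the problem with penalty $\lambda$.

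**Proposition 4** *If $y$ is $\lambda$-optimal, then*

$$\min_x\ \bigl(cx+\Lambda\,|V-V(x)|+\lambda\operatorname{cyc}(x)\bigr)=y(V)-\nu(h_y), \tag{10}$$

*where $x$ ranges over all $\mathcal H$-matchings.*

*Proof* By (3) and $y\le\Lambda$, the objective is at least $y(V)-h_yx+\lambda\operatorname{cyc}(x)$. By (6), this is at least $y(V)-\nu(h_y)$.

For equality, take a matching $M$ as in Definition 3(c). For each exposed node $v$ with $y_v<\Lambda$, choose a cluster $K\ni v$ of excess $\lambda$. No edge of $M$ leaves these clusters. They are disjoint, since a cluster contains at most one exposed node. In each of them replace $M$ by a solution attaining $\gamma(K)$. By (4), this adds one cycle and changes the cost by $y_v-\lambda$. The resulting objective value is $cM+y(V-V(M))=y(V)-\nu(h_y)$. □

**Algorithm 1** *Computing the minimum cost of a perfect $\mathcal H$-matching.*

1. *Let $y$ be the dual solution for $p\equiv\Lambda$ given by Lemma 2. Put $\lambda:=\Lambda+W$.*
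2. *While $\lambda>1/n$, do the following round. Put $\varepsilon:=\lambda/7$. Find the $4\varepsilon$-clusters of $y$ and their excesses (4). Replace $y$ by the dual solution for (5) given by Lemma 2, and $\lambda$ by $6\varepsilon$.*
3. *Return $\lfloor y(V)-\nu(h_y)\rfloor$ if this is at most $nW$. Otherwise report that there is no perfect $\mathcal H$-matching.*

*Proof of Theorem 7* After Step 1 we have $h_y\le\lambda$, so all $\lambda$-clusters are single nodes. By Lemma 4 and Definition 4, $y$ is $\lambda$-optimal. By Theorem 8 it remains so.

At the end, $0\le\lambda\operatorname{cyc}(x)\le1/3$ for all $x$. By (10), the number in Step 3 is therefore the minimum of the integer $cx+\Lambda|V-V(x)|$. This integer is at most $nW$ if $x$ is perfect, and at least $nW+1$ otherwise. So the output is correct.

There are $O(\log(nW))$ rounds. The first batch of a round asks for $\gamma(K)$ and one value $\mu(K-v)$ for each $4\varepsilon$-cluster $K$. The second asks for the $n+1$ values needed in Lemma 2. The rest consists of arithmetic and of finding connected components.

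It remains to bound the weights. The initial potential has entries of absolute value $O(nW)$. By Proposition 1, the later changes of an entry add up to at most $2(\Lambda+W)$. After $i$ rounds, $2\cdot14^i$ is a common denominator of $\lambda$ and the entries of $y$. As $i=O(\log(nW))$, clearing denominators gives integers of absolute value $(nW)^{O(1)}$. □

## 6 Complexity in terms of $k$

The collection $\mathcal H$ enters Algorithm 1 only through $\gamma$. For long cycles we evaluate $\gamma$ by the sieve of [10], and include the argument in order to keep track of the costs.

**Lemma 8** *In the setting of Theorem 5, the value $\gamma(K)$ of an odd set $K$ can be computed within the bounds stated there, with error probability below any prescribed inverse polynomial in $\ell W$.*

*Proof* A listed cycle $C$ in $G[K]$ contributes the candidate value $c(C)+\mu(K-V(C))$. These values are computed in parallel by Theorem 4.

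For the long cycles we treat all edges $f=uv$ of $G[K]$ in parallel. Consider the pairs $(P,M)$, where $P$ is a $u$–$v$ path in $G[K]$ and $M$ is a perfect matching of the other nodes of $K$. Since $|K|$ is odd, $P+f$ is an odd cycle. It is longer than $k$ exactly when $P$ has at least $k$ edges. We need the minimum of $c(P)+cM$ under this condition.

We work in characteristic two, with an indeterminate $\alpha_e$ for each edge of $G[K]$. Let $A$ be the symmetric $K\times K$ matrix in which the entry of two nodes is the sum of the $\alpha_e$ over the edges joining them. Let $\Delta$ be the determinant of $A$ without row $v$ and column $u$. Each of its terms corresponds to a directed path from $u$ to $v$, together with directed cycles covering the other nodes. Terms with a cycle of length at least three cancel in pairs, by reversing the first such cycle in a fixed order of node sets. Since squaring is additive,

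$$\Delta=\sum_{(P,M)}\ \prod_{e\in P}\alpha_e\prod_{e\in M}\alpha_e^2 .$$

For $I\subseteq\{1,\dots,k\}$ substitute

$$\alpha_e=\xi_e\,T^{\,c(e)+W}\Bigl(1+S\sum_{i\in I}\eta_{e,i}\Bigr),$$

where $S,T,\xi_e,\eta_{e,i}$ are new indeterminates. Take the coefficient of $S^k$, and let $\Phi$ be the sum of these coefficients over all $I$.

Each monomial has degree $k$ in the variables $\eta$. If $J$ is the set of indices $i$ that it involves, then it is counted for the $2^{k-|J|}$ sets $I\supseteq J$. So it survives exactly when every index occurs once. An edge of $M$ can contribute only squares of variables $\eta$, and an edge of $P$ contributes at most one such variable. Consequently

$$\Phi=\sum_{(P,M)}T^{\,c(P)+cM+(|K|-1)W}\prod_{e\in P}\xi_e\prod_{e\in M}\xi_e^2\ \sum_{\varphi}\ \prod_{i=1}^k\eta_{\varphi(i),i},$$

where $\varphi$ runs over the injections of $\{1,\dots,k\}$ into the edge set of $P$. Different triples $(P,M,\varphi)$ give different monomials. Hence the lowest power of $T$ in $\Phi$ gives the required minimum, and $\Phi=0$ if no pair qualifies.

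The coefficient of this power has degree at most $2n$ in $\xi$ and $\eta$. Substitute for these variables random elements of a field of characteristic two and of sufficiently large size $(\ell W)^{O(1)}$. By the Schwartz–Zippel lemma, the coefficient stays non-zero with the required probability. We are left with $2^k$ determinants of polynomials in $S$ and $T$ of degree $O(nW)$. They are evaluated in parallel by interpolation and [3], and then added in a binary tree of depth $k$. □

*Proof of Theorem 5* Theorem 7, Theorem 4 and Lemma 8 give the optimum value. There are $(\ell W)^{O(1)}$ randomized queries, so the total error probability can be made an arbitrarily small inverse polynomial.

To find a solution, choose $w(e)\in\{0,\dots,8|E|\}$ independently and uniformly, and replace $c$ by $(8n|E|+1)c+w$. An optimum for the new costs is optimal for the old ones. As our vectors have entries in $\{0,1,2\}$, it is unique with probability at least $3/4$, by the isolation lemma in the form of [14, Lemma 4]. Its edges are then those whose deletion raises the optimum value, and we test all edges in parallel. □

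For fixed $k$, the enumeration of paths in [18, proof of Theorem 11] computes $\gamma$ from polynomially many independent matching problems. So for fixed $k$ and polynomially bounded costs, Theorem 7 is a deterministic NC reduction to weighted matching, and the optimum value is in quasi-NC by [21].

We turn to the lower bound. In a *binary constraint problem* we are given a simple graph $\Gamma$ on $\{1,\dots,r\}$ with $s$ edges and no isolated nodes, a domain $D$, and a relation $R_{ij}\subseteq D^2$ for each edge $ij$. We ask for $a_1,\dots,a_r\in D$ with $(a_i,a_j)\in R_{ij}$ for all edges. This problem contains the clique problem, and so is W[1]-hard with parameter $s$. Marx [15] proved that, under ETH, it has no algorithm with running time $f(s)|D|^{o(s/\log s)}$.

*Proof of Theorem 6* Put $k:=4s+1$. Take *hubs* $b_0,\dots,b_r$ and an edge $b_rb_0$. For each $i$ and each $a\in D$, join $b_{i-1}$ to $b_i$ by a new path $Q_{i,a}$ with $2\deg_\Gamma(i)$ edges. Its inner nodes are alternately *ports* and *spacers*, the first and the last being ports. The ports are labelled by the edges of $\Gamma$ at $i$. Call the graph built so far the *ring*. An odd cycle of the ring consists of $b_rb_0$ and one path $Q_{i,a_i}$ for each $i$, and has length $k$.

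Join each port and each spacer $u$ to a new node $u'$, its *mate*. To *link* two nodes means to join them by a new path with $k$ edges. We add two kinds of links.

* For each edge $ij$ of $\Gamma$ and each $(a,a')\in R_{ij}$, link the mates of the ports labelled $ij$ on $Q_{i,a}$ and on $Q_{j,a'}$.
* For each $i$ and each position of a spacer on the paths $Q_{i,a}$, take a new node, a *selector*, and link it to the mates of the $|D|$ spacers in that position.

The resulting graph $G$ is simple. It has $r+1$ hubs, $2s-r$ selectors and an even number of other nodes, so its order is odd. A cycle not contained in the ring contains a whole link, and is therefore longer than $k$.

Suppose $a_1,\dots,a_r$ is a solution of the constraint problem. Take the corresponding odd cycle of the ring. The mates of its ports are joined in pairs by links, and the mates of its spacers are linked to the selectors. Take perfect matchings of these links, and match the inner nodes of all other links. Match every remaining port and spacer to its mate. This is a perfect $\mathcal H$-matching in both cases of the theorem.

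Conversely, consider a perfect $\mathcal H$-matching in case 1. It has a cycle $C$, as the order of $G$ is odd. Every allowed cycle contains all hubs, so $C$ is the only one. It determines values $a_1,\dots,a_r$.

Each link has odd length, so its matching edges cover both of its ends or neither. A selector is covered through exactly one of its links. The other $|D|-1$ mates linked to it must be matched to their spacers. Hence every spacer off $C$ is matched to its mate. A port off $C$ then has no available neighbour in the ring, and is matched to its mate as well. So for each edge $ij$, the mates of the two ports labelled $ij$ on $C$ must be covered through a common link. This means $(a_i,a_j)\in R_{ij}$, and case 1 is proved.

For case 2 it suffices to show that no perfect $\mathcal H$-matching $x$ of $G$, whatever $\mathcal H$ is, has a cycle longer than $4k^2$. The two end edges of a link have the same $x$-value, which we call the value of the link. For a port or spacer $u$, the degree equations at $u$ and $u'$ show that the total value of the ring edges at $u$ equals the total value of the links at $u'$. Summed over the spacers in one position this is 2, by the degree equation at the selector. Every ring edge meets a hub or a spacer, so the ring has total value at most

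$$2(r+1)+2(2s-r)=k+1.$$

Every link ends in a mate, so the links have total value at most $2(k+1)$. A cycle of $x$ thus contains at most $k+1$ ring edges and at most $2(k+1)$ links. It contains at most $2(k+1)$ edges $uu'$, since each of these is next to a ring edge on the cycle. Its length is at most $(k+1)(2k+3)\le4k^2$.

The construction takes polynomial time and $k=O(s)$, so both lower bounds carry over. □

## 7 Proof of Lemma 2

We make the graph factor-critical by adding a root, read off a critical weight function from the given values as in [8,12], and then remove the clusters that contain the root. A similar removal appears in [18, Sect. 7].

Put $g:=h_p$. Let $q_v\ge0$ be the decrease of the maximum $g$-weight of a matching when $v$ is deleted. Clearly $q_v\le2\|g\|_\infty$. Add a root $r$, and one further node if this is needed to make the number of nodes odd. Then join every two nodes by a new edge. Call the resulting graph $\widehat G$. Put $g:=0$ on the new edges and $q:=0$ on the new nodes, and define

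$$\hat h(uv):=g(uv)-\tfrac12(q_u+q_v).$$

For every node $v$, the largest $g$-weight of a perfect matching of $\widehat G-v$ is $\nu(g)-q_v$. The largest $\hat h$-weight is therefore $\nu(g)-q(V)$, which does not depend on $v$. Call the matchings that expose one node and attain this weight *best*. If a sufficiently large constant is added to $\hat h$, then the best matchings become the maximum ones, and the weight function becomes critical. So Lemma 1 gives:

$$\begin{gathered}\text{for every real } t, \text{ the edges with } \hat h>t \text{ of a best matching}\\ \text{cover all nodes but one of each } t\text{-cluster of } \hat h.\end{gathered} \tag{11}$$

For $v\ne r$, let $\rho_v$ be the smallest $t$ for which $v$ and $r$ lie in different $t$-clusters of $\hat h$. The edge $vr$ has weight $-q_v/2$, and no edge at $r$ has positive weight. Hence

$$-q_v/2\le\rho_v\le0. \tag{12}$$

Define

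$$y_v:=p_v-q_v-\rho_v\qquad(v\in V).$$

Then $0\le p_v-y_v\le q_v$. If $p\in\frac1D\mathbb Z^V$, then $q$ has entries in $\frac1D\mathbb Z$ and $\rho$ has entries in $\frac1{2D}\mathbb Z$. The vector $\rho$ is found in NC by computing the components for all values of $\hat h$ in parallel. It remains to show that $y$ is a dual solution.

On the edges of $\widehat G-r$ put $h(uv):=\hat h(uv)-\frac12(\rho_u+\rho_v)$. This agrees with $h_y$ on $E$, and is non-positive on the new edges by (12). If $\rho_u<\rho_v$, then $u$ and $v$ lie in different $\rho_u$-clusters of $\hat h$. So $\hat h(uv)\le\rho_u$, and $h(uv)<0$. On the other hand, the $\rho_v$-cluster of $\hat h$ containing $v$ avoids $r$, and $\rho$ is constant on it. Therefore, for $t\ge0$ and $v\in V$, an edge at $v$ has $\hat h>\rho_v+t$ exactly when it is an edge of $G$ with $h_y>t$. In particular,

$$\text{the } t\text{-cluster of } h_y \text{ containing } v \text{ is the } (\rho_v+t)\text{-cluster of } \hat h \text{ containing } v. \tag{13}$$

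Given $v\in V$, take a best matching exposing $v$, and keep only its edges in $G$ with $h_y>0$. By (11) and (13), they form a matching that fits $h_y$. This matching is maximum by Lemma 1, so $y$ is critical.

Finally, take a best matching $\widehat M$ exposing $r$, and let $M$ consist of its edges in $G$. Let $uv\in M$. For every $t<\rho_u$, the node $u$ lies in the $t$-cluster of $r$, so (11) gives $\hat h(uv)>t$. Hence $\hat h(uv)\ge\rho_u$, and likewise $\hat h(uv)\ge\rho_v$. Thus $h_y(uv)\ge0$. Together with (11) and (13), this shows that $M$ fits $h_y$, and so it is a maximum matching of $y$.

The matching $M$ is also maximum for $g$. So every node $v$ that it exposes has $q_v=0$. By (12) it then has $\rho_v=0$, and $y_v=p_v$. □
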